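# A One-Inequality Proof of the Sensitivity Bound for POMDP Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from an estimated model must eventually be executed in the real system, and it is important to know how much is lost in the transfer. For Partially Observable Markov Decision Processes (POMDPs), Ross, Izadi, Mercer and Buckeridge bounded this loss in terms of the errors in the model parameters. We prove their theorem by a single chain of inequalities. We give the two models complementary nonnegative rewards, lower both sets of probabilities to their minimum, and add. The rewards cancel, leaving a geometric series. The proof needs no Bellman equation, error recursion, coupling or Hölder inequality. It also gives a stronger bound on the value error, which is attained for every value of the parameters.

## 1 Introduction

The transition probabilities, observation probabilities and rewards of a POMDP are rarely known exactly. Ross et al. [12] showed that small errors in them have a small effect on the value of a policy. Suppose that the rewards are wrong by at most $\rho$, the estimated rewards have magnitude at most $c$, and the joint transition-observation distributions are wrong by at most $\epsilon$ in $L_1$ norm. Their main result [12, Theorems 1 and 2] is that, with discount factor $\gamma$, the value of any policy is wrong by at most

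$$B_0=\frac{\rho}{1-\gamma}+\frac{\gamma c\,\epsilon}{(1-\gamma)^2}, \tag{1}$$

and that an agent which plans and tracks its belief with the wrong model loses at most $2B_0$.

For fully observable MDPs, bounds of this type go back to the simulation lemma of Kearns and Singh [7]. The shortest earlier proof we know subtracts two Bellman equations and solves a recursive inequality for the largest error; see Jiang [5], reproduced in [10, Appendix A]. The proof in [12] is a recursion of this kind on $\alpha$-vectors. Mastin and Jaillet [11] also propagate errors backwards in time to bound the loss in an MDP.

Another approach compares the distributions that the two models generate. It is used for partially observed systems by Kara and Yüksel [6] and Lee et al. [9], while Demirci et al. [4] compare the kernels of the belief processes. Abate, Redig and Tkachev [1] and Bian and Abate [3] give sharp bounds on the distance between trajectory distributions. The work closest to ours is that of Lobel and Parr [10], who obtain the tight simulation lemma for MDPs by tracking the overlap of the two state distributions over time.

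In this paper we bound a *sum* of two values from below, instead of estimating their difference. All the terms are then nonnegative, so the comparison can be made on each path separately and no error has to be propagated.

The ingredients are classical. Bounding a sum of two nonnegative expectations through the minimum of the two measures is the device in Le Cam's two-point method in statistics [8, 13]. The geometric decay of the mass shared by two processes is familiar from coupling and from [1, 3, 10]. Barenboim and Indelman [2] bound POMDP values by discarding trajectory mass. The form of our sharper constant is that of [10]. Our contribution is the short proof obtained by applying Le Cam's device directly to the value function.

## 2 POMDPs

A POMDP $M=(S,A,Z,T,O,R)$ has finite sets of states, actions and observations. Taking action $a$ in state $s$ earns the reward $R(s,a)\in\mathbb R$ and produces the next state $s'$ and observation $z$ with probability

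$$P_{s,a}(s',z)=T^a(s,s')\,O(a,s',z).$$

The initial state is drawn from a belief $b$, and rewards are discounted by $\gamma\in(0,1)$.

As in the proofs of [12], a policy $\pi$ is a conditional plan: it chooses $a_t=\pi(z_1,\dots,z_t)$. This covers an agent that starts from $b$ and acts on a belief maintained with any fixed model, right or wrong, because that belief is a function of the past observations. After an observation that its model deems impossible, the agent may continue with any plan.

Fix $\pi$ and $b$. A *path* of length $t$ is a sequence $(s_0,s_1,z_1,\dots,s_t,z_t)$, along which $\pi$ determines the actions $a_0,\dots,a_t$. Write

$$J(K,r)=\sum_{t\ge0}\gamma^t\sum_{\text{paths of length }t} b(s_0)\Big(\prod_{i=1}^{t}K_{s_{i-1},a_{i-1}}(s_i,z_i)\Big)\,r(s_t,a_t). \tag{2}$$

The value of $\pi$, its expected discounted reward, is by definition $V_\pi(b)=J(P,R)$. We allow $r$ to be any reward function and $K$ to be any nonnegative array whose rows $K_{s,a}$ sum to at most 1. The series then converges absolutely, and it is linear in $r$.

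## 3 Parameter Perturbations in POMDPs

Let $\hat M=(S,A,Z,\hat T,\hat O,\hat R)$ be an approximate model, with joint probabilities $\hat P$ and values $\hat V_\pi(b)=J(\hat P,\hat R)$. Set

$$\rho=\|R-\hat R\|_\infty,\qquad c=\|\hat R\|_\infty,\qquad \epsilon=\max_{s,a}\|P_{s,a}-\hat P_{s,a}\|_1 .$$

We first prove the general bound and then specialize it to the two noise models of [12].

### 3.1 General Bound

We use two properties that can be read off (2).

**Lemma 1.** *Suppose $r\ge m$ for a constant $m\ge0$.*

*(a) Lowering entries of $K$ cannot increase $J(K,r)$.*

*(b) If every row of $K$ sums to at least $q\ge0$, then $J(K,r)\ge m/(1-\gamma q)$.*

**Proof:** Every factor in (2) is nonnegative, which gives (a). For (b), replace $r$ by $m$ and sum over the steps of the path from last to first. Each step contributes a factor of at least $q$, so $J(K,r)\ge m\sum_t\gamma^tq^t$. □

We prove the theorem with the constant

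$$B=\frac{2c+\rho}{1-\gamma}-\frac{2c}{1-\gamma+\gamma\epsilon/2}
=\frac{\rho}{1-\gamma}+\frac{\gamma c\,\epsilon}{(1-\gamma)(1-\gamma+\gamma\epsilon/2)}\;\le\;B_0 .$$

**Theorem 1.** *For every policy $\pi$ and belief $b$, $\;|V_\pi(b)-\hat V_\pi(b)|\le B$.*

**Proof:** Let $Q=\min(P,\hat P)$ entrywise. Since $\min(x,y)=\frac12(x+y-|x-y|)$, every row of $Q$ sums to at least $1-\epsilon/2\ge0$. For either choice of sign, the rewards

$$u=c+\rho\pm R,\qquad v=c\mp\hat R$$

are nonnegative and satisfy $u+v\ge2c$. By Lemma 1,

$$\frac{2c+\rho}{1-\gamma}\pm\big(V_\pi(b)-\hat V_\pi(b)\big)
=J(P,u)+J(\hat P,v)\;\ge\;J(Q,u+v)\;\ge\;\frac{2c}{1-\gamma+\gamma\epsilon/2}. \tag{3}$$

The two choices of sign give the claim. □

Now let $\pi^*$ and $\hat\pi^*$ be optimal from $b$ in $M$ and $\hat M$ respectively. In particular, $\hat\pi^*$ can be the plan followed by an agent that solves $\hat M$ and maintains its belief with $\hat M$. Its loss in $M$ follows by the usual comparison.

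**Theorem 2.** *For every belief $b$, $\;V_{\hat\pi^*}(b)\ge V_{\pi^*}(b)-2B$.*

**Proof:** By Theorem 1 and the optimality of $\hat\pi^*$ in $\hat M$,

$$V_{\hat\pi^*}(b)\ge\hat V_{\hat\pi^*}(b)-B\ge\hat V_{\pi^*}(b)-B\ge V_{\pi^*}(b)-2B.\qquad\square$$

Since $B\le B_0$, this completes the proof of Theorems 1 and 2 of [12].

The same proof covers a finite horizon $h$. Restricting (2) to $t<h$ turns the bound into

$$\sum_{t<h}\gamma^t\Big(\rho+2c\big(1-(1-\epsilon/2)^t\big)\Big)\le B .$$

Taking $b$ concentrated on one state then gives the bound on $\alpha$-vectors in [12, Lemma 1].

### 3.2 Additive Bound

The remaining theorems of [12] need only estimates of $\rho$ and $\epsilon$. We include them for completeness, essentially as derived there. Let $\epsilon_T$ be the largest $L_1$ distance between corresponding rows of $T$ and $\hat T$, and define $\epsilon_O$ likewise. Summing the entrywise inequality $|TO-\hat T\hat O|\le \hat O\,|T-\hat T|+T\,|O-\hat O|$ over $z$ and then over $s'$ gives

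$$\epsilon\le\epsilon_T+\epsilon_O. \tag{4}$$

**Definition:** $\hat M$ is an *$(\alpha,\beta,\delta)$-additive approximation* of $M$ if $|T-\hat T|\le\alpha$, $|O-\hat O|\le\beta$ and $|R-\hat R|\le\delta$ entrywise.

**Theorem 3** ([12, Theorems 3 and 4]). *For such an approximation, the value error of any policy is at most*

$$\frac{\delta}{1-\gamma}+\frac{\gamma c}{(1-\gamma)^2}\min\{2,\alpha|S|+\beta|Z|\},$$

*and the loss of $\hat\pi^*$ is at most twice this amount.*

**Proof:** We have $\rho\le\delta$ and $\epsilon\le2$, and (4) gives $\epsilon\le\alpha|S|+\beta|Z|$. Substitute in (1) and apply Theorems 1 and 2. □

### 3.3 Multiplicative Bound

**Definition:** For $\delta<1$, $\hat M$ is an *$(\alpha,\beta,\delta)$-multiplicative approximation* of $M$ if $|T-\hat T|\le\alpha T$, $|O-\hat O|\le\beta O$ and $|R-\hat R|\le\delta|R|$ entrywise.

**Theorem 4** ([12, Theorems 5 and 6]). *For such an approximation, the value error of any policy is at most*

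$$\frac{c}{1-\gamma}\left(\frac{\delta}{1-\delta}+\frac{\gamma(\alpha+\beta)}{1-\gamma}\right),$$

*and the loss of $\hat\pi^*$ is at most twice this amount.*

**Proof:** The rows of $T$ and $O$ sum to 1, so (4) gives $\epsilon\le\alpha+\beta$. Also $\rho\le\delta\|R\|_\infty\le\delta(c+\rho)$, so $\rho\le\delta c/(1-\delta)$. Substitute in (1) and apply Theorems 1 and 2. □

## 4 Examples

We check the precision of the bounds on a family adapted from the two-state example of [10]. There are two states, $+$ and $-$, and a single observation. The system starts in $+$, and $-$ is absorbing. An action has *leak* $p$ if it moves $+$ to $-$ with probability $p$. With rewards $\hat R(\pm,a)=\pm c$, repeating such an action earns

$$W(p)=\sum_{t\ge0}\gamma^t c\,\big(2(1-p)^t-1\big)=\frac{2c}{1-\gamma+\gamma p}-\frac{c}{1-\gamma}.$$

**Theorem 1 is attained.** Take one action, with leak $0$ in $\hat M$ and leak $\epsilon/2$ in $M$, and let $R=\hat R-\rho$. The value error is

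$$W(0)-W(\epsilon/2)+\frac{\rho}{1-\gamma}=B .$$

Thus $B$ is the best possible bound for all $c,\rho\ge0$, $\epsilon\in[0,2]$ and $\gamma\in(0,1)$. By contrast, $B_0$ is never attained when $c\epsilon>0$, since then $B<B_0$.

**The factor 2 in Theorem 2 is needed.** Let $c>0$ and $0<\epsilon\le1$. Take two actions, both with leak $\epsilon/2$ in $\hat M$. In $M$, give the first leak $0$ and reward $\hat R+\rho$, and give the second leak $\epsilon$ and reward $\hat R-\rho$. Repeating the second action is optimal in $\hat M$. In $M$ it earns less than repeating the first by

$$\frac{2\rho}{1-\gamma}+W(0)-W(\epsilon)=\frac{2\rho}{1-\gamma}+\frac{2\gamma c\,\epsilon}{(1-\gamma)(1-\gamma+\gamma\epsilon)} .$$

The ratio of this loss to $2B$ tends to 1 as $\epsilon\to0$.

**The same plan must be used in both models.** Take two actions with rewards 1 and 0 in every state of both models. Give both actions leak $0$ in $\hat M$ and leak $\epsilon/2>0$ in $M$. Consider the rule that chooses the first action exactly when the belief is concentrated on $+$. If each model supplied its own belief update, this rule would earn $1/(1-\gamma)$ in $\hat M$ and 1 in $M$, however small $\epsilon$ is. So Theorem 1 must be read as a statement about conditional plans, both here and in [12].

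## 5 Discussion

To see what has been simplified, consider the shortest earlier proof [5], transferred to POMDPs. One introduces the value of every continuation plan from every state and establishes the Bellman equation in both models. One subtracts the equations and inserts a mixed term. One then bounds the continuation values by $c/(1-\gamma)$ and applies the triangle and Hölder inequalities. Finally, one takes the supremum $\Delta$ of the error over all states and plans, notes that it is finite, and solves

$$\Delta\le\rho+\frac{\gamma c\,\epsilon}{1-\gamma}+\gamma\Delta .$$

This argument is also short once dynamic programming is in place, and it yields $B_0$. The proof of Theorem 1 needs no dynamic programming. It concerns one policy and one initial belief, starts from the definition of value, and compares the models using only the fact that a product of nonnegative numbers cannot grow when its factors shrink. It yields the optimal constant $B$.

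The proof of the tight MDP bound in [10] takes the minimum of the two state distributions at each time. It therefore needs an induction that exchanges minima with sums, followed by a three-term decomposition of the value error and Hölder's inequality. Taking the minimum once, at the level of the parameters, replaces that induction by Lemma 1. Using complementary rewards removes the decomposition and Hölder's inequality.

Their bound is itself an instance of the argument. If $R$ and $\hat R$ take values in $[0,1]$, use $(u,v)=(R,1-\hat R)$ and $(u,v)=(1-R,\hat R)$. In both cases $u,v\ge0$ and $u+v\ge1-\rho\ge0$, so the chain (3) gives

$$|V_\pi(b)-\hat V_\pi(b)|\le\frac1{1-\gamma}-\frac{1-\rho}{1-\gamma(1-\epsilon/2)} .$$

This is the inequality of [10, Theorem 1], now for POMDPs and history-dependent policies.

## 6 Conclusion

The sensitivity theorem of Ross et al. follows from two facts: value is linear in the rewards, and for nonnegative rewards it is monotone in the probabilities. Applied to a complementary pair of rewards, these facts reduce the theorem to one geometric series and give the exact worst-case value error. The bounds on the loss of the approximate policy, and those for additive and multiplicative noise, follow directly.
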